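# NECESSARY AND SUFFICIENT CONDITIONS FOR CONSISTENCY OF WAVELET ESTIMATORS WITH WIDELY ORTHANT DEPENDENT ERRORS AND EQUISPACED DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the wavelet estimator of a continuous regression function under widely orthant dependent (WOD) errors with dominating coefficients $g(n)$. Let the design be equispaced, with about $N_n$ observations per resolution window. Assume that $\log n\ll N_n\ll n$ and that $N_n$ and $\log g(n)$ satisfy doubling conditions. For every nondegenerate zero mean error law, we determine exactly when the estimator is weakly, strongly or completely consistent at an interior point for all WOD sequences with that marginal law. Weak consistency is equivalent to $\log g(n)=o(N_n)$. Strong and complete consistency each require, in addition, an explicit series test. For example, if $N_n=n^\mu$ and $\log g(n)\asymp n^\varrho$ with $0<\varrho<\mu<1$, strong consistency is equivalent to $E[|X|^p/\log^{p-1}|X|]<\infty$, where $X$ has the error law and $p=(1-\varrho)/(\mu-\varrho)$. Monotone doubling rates for the stochastic error are characterized as well; for almost sure rates the converse assumes $N_n=O(n^{1-\delta})$ for some $\delta>0$.

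**2020 Mathematics Subject Classification:** 60F15, 62G08, 62G20.

**Key words and phrases:** nonparametric regression, wavelet estimator, widely orthant dependence, strong consistency, complete consistency, series test.

## 1. INTRODUCTION

Suppose that we observe
$$Y_{ni}=f(t_{ni})+\varepsilon_i,\qquad 1\le i\le n,\ n\ge1,\tag{1.1}$$
where $f$ is an unknown continuous function on $[0,1]$, the points $t_{ni}$ are deterministic, and the errors $\varepsilon_i$ have mean zero. Let $0=s_{n0}\le\dots\le s_{nn}=1$ and $t_{ni}\in A_{ni}=[s_{n(i-1)},s_{ni}]$. Antoniadis et al. [1] introduced the estimator
$$f_n(t)=\sum_{i=1}^n w_{ni}(t)Y_{ni},\qquad w_{ni}(t)=\int_{A_{ni}}E_m(t,s)\,ds.\tag{1.2}$$
Here $m=m(n)$ is the resolution level, $\varphi$ is a scaling function, and
$$E_m(t,s)=2^m\sum_{j\in\mathbb Z}\varphi(2^mt-j)\varphi(2^ms-j).$$

Consistency of (1.2) is known under several kinds of dependence. Li et al. [10] treated associated errors, Ding et al. [5] extended negatively dependent errors, and He and Chen [8] $m$-extended negatively dependent errors. We work with the following notion, due to Wang et al. [14].

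**DEFINITION 1.1.** Let $g(n)\ge1$ be nondecreasing. A sequence $\{\varepsilon_i\}$ is *widely orthant dependent* (WOD) with *dominating coefficients* $g$ if, for all $n$ and all real $x_1,\dots,x_n$,
$$P\Big(\bigcap_{i=1}^n\{\varepsilon_i>x_i\}\Big)\le g(n)\prod_{i=1}^nP(\varepsilon_i>x_i),\qquad P\Big(\bigcap_{i=1}^n\{\varepsilon_i\le x_i\}\Big)\le g(n)\prod_{i=1}^nP(\varepsilon_i\le x_i).$$

Limit theorems for weighted WOD sums were obtained by Lita da Silva [11], Chen and Sung [2] and Zhu et al. [16], among others. Ding and Chen [4] proved moment and complete consistency of (1.2) under WOD errors.

The closest work is that of Wang, Wu and Wang [15]. They assume $2^m=O(n^{1-\mu})$ and $g(n)=O(e^{n^\varrho})$ with $0\le\varrho<\mu<1$. Their weak, strong and complete consistency theorems need bounded moments of orders exceeding $1/\mu$, $(1-\varrho)/(\mu-\varrho)$ and $(2-\varrho)/(\mu-\varrho)$, respectively. They also obtain rates when $g$ grows polynomially.

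To our knowledge, the exact relation between the error law, the resolution and $g$ has not been determined. We give conditions that are weaker than those of [15] and do not require power growth of $2^m$ or $\log g(n)$. For equispaced designs, under doubling assumptions, they are also necessary for each individual error law: when a condition fails, some WOD sequence with exactly that marginal law and the given coefficients violates the conclusion at any prescribed interior point.

Section 2 states the results and works out explicit cases. Section 3 contains the lemmas and Section 4 the proofs. The letters $c,C$ denote positive constants that may change from line to line. We write $x\wedge y=\min(x,y)$, $x^+=\max(x,0)$, $\log x=\ln\max(x,e)$, and $I(\cdot)$ for an indicator. A positive sequence $\{c_n\}$ is *doubling* if $c_{n'}\asymp c_n$ uniformly for $n\le n'\le2n$.

## 2. MAIN RESULTS AND EXAMPLES

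### 2.1. Main results

We use the following assumptions.

**(A1)** $\varphi$ has compact support, $\sum_j\varphi(x-j)=1$ for all $x$, and $\varphi$ is either continuous or the indicator of $[0,1)$.

**(A2)** $\max_i|A_{ni}|=O(1/n)$, $m\to\infty$ and $2^m=O(n/N_n)$, where $\{N_n\}$ is doubling and $\log n=o(N_n)$.

**(A3)** Either $\min_i|A_{ni}|\ge c/n$, or $N_n=O(n^{1-\delta_0})$ for some $\delta_0>0$.

**(A4)** $s_{ni}=i/n$, $2^m\asymp n/N_n$, and $\{\log g(n)\}$ is doubling.

**REMARK 2.1.** The setting of [15] satisfies (A1)–(A3) with $N_n=n^\mu$. Assumption (A4) implies (A3) and is used only for the converses. We state the results for
$$S_n(t)=f_n(t)-Ef_n(t)=\sum_{i=1}^nw_{ni}(t)\varepsilon_i.$$
If $\omega_f$ is the modulus of continuity of $f$, Lemma 3.2 gives
$$|Ef_n(t)-f(t)|\le C\omega_f(C2^{-m})\quad\text{for } C2^{-m}\le t\le1-C2^{-m}.\tag{2.1}$$
Thus $S_n\to0$ is equivalent to $f_n\to f$, at interior points or uniformly on compact subsets of $(0,1)$.

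Throughout, $X$ is a nondegenerate integrable random variable with mean zero and law $F$. We consider two classes of error sequences:

- $\mathcal W$ consists of the zero mean WOD sequences with coefficients $g$ such that $P(|\varepsilon_i|>x)\le P(|X|>x)$ for all $i$ and $x$.
- $\mathcal W_0$ consists of the sequences in which every $\varepsilon_i$ has law $F$ and the law of $(\varepsilon_1,\dots,\varepsilon_n)$ is at most $g(n)F^{\otimes n}$ for every $n$.

Clearly $\mathcal W_0\subset\mathcal W$. We prove sufficiency on $\mathcal W$ and necessity already on $\mathcal W_0$, beginning with weak consistency.

**THEOREM 2.1.** *Let* (A1) *and* (A2) *hold.*

(i) *If*
$$\log g(n)=o(N_n),\tag{2.2}$$
*then $\sup_{0\le t\le1}E|S_n(t)|\to0$ for every uniformly integrable zero mean WOD sequence with coefficients $g$.*

(ii) *Let* (A4) *hold and $t\in(0,1)$. If $S_n(t)\to0$ in probability for every sequence in $\mathcal W_0$, then* (2.2) *holds.*

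Let $\{r_n\}$ be positive, doubling and eventually nonincreasing. Consistency corresponds to $r_n\equiv1$. Put $a_n=N_nr_n$, $H_n=\lceil\log(ng(n))\rceil$, and
$$q_n(x)=r_n^{-1}E\big[(|X|\wedge a_n)I(|X|>xa_n)\big],$$
$$\Theta_n(\epsilon)=\max_{\ell=1,\dots,H_n}\min\big\{q_n(\epsilon/\ell),\ g(n)\,q_n(\epsilon/\ell)^\ell\big\}.$$
The two series tests are
$$\sum_{k=1}^\infty\frac{2^k}{N_{2^k}}\,\Theta_{2^k}(\epsilon)<\infty\quad\text{for all }\epsilon\in(0,1),\tag{2.3}$$
$$\sum_{k=1}^\infty2^k\,\Theta_{2^k}(\epsilon)<\infty\quad\text{for all }\epsilon\in(0,1).\tag{2.4}$$
The first one governs strong consistency.

**THEOREM 2.2.** *Let* (A1)–(A3) *hold and $r_n\equiv1$.*

(i) *If* (2.2) *and* (2.3) *hold, then for every sequence in $\mathcal W$,*
$$\sup_{0\le t\le1}|S_n(t)|\to0\quad\text{a.s.}$$

(ii) *Let* (A4) *hold and $t\in(0,1)$. If $S_n(t)\to0$ a.s. for every sequence in $\mathcal W_0$, then* (2.2) *and* (2.3) *hold.*

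The second one governs complete consistency.

**THEOREM 2.3.** *Let* (A1) *and* (A2) *hold and $r_n\equiv1$.*

(i) *If* (2.2) *and* (2.4) *hold, then for every sequence in $\mathcal W$ and every $t\in[0,1]$, $S_n(t)\to0$ completely, that is, $\sum_nP(|S_n(t)|>\epsilon)<\infty$ for all $\epsilon>0$.*

(ii) *Let* (A4) *hold and $t\in(0,1)$. If $S_n(t)\to0$ completely for every sequence in $\mathcal W_0$, then* (2.2) *and* (2.4) *hold.*

For a general rate, (2.2) is replaced by
$$V_n:=r_n^{-1}E\big[|X|\min(1,H_n|X|/a_n)\big]\to0.\tag{2.5}$$

**THEOREM 2.4.** *Let* (A1) *and* (A2) *hold.*

(i) *Assume* (2.5), *and let the errors belong to $\mathcal W$. Then* (A3) *and* (2.3) *imply $\sup_{0\le t\le1}|S_n(t)|/r_n\to0$ a.s., and* (2.4) *implies $S_n(t)/r_n\to0$ completely for each $t\in[0,1]$.*

(ii) *Let* (A4) *hold, $t\in(0,1)$, and $N_n=O(n^{1-\delta_0})$ for some $\delta_0>0$. If $S_n(t)/r_n\to0$ a.s. for every sequence in $\mathcal W_0$, then* (2.5) *and* (2.3) *hold.*

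(iii) *Let* (A4) *hold and $t\in(0,1)$. If $S_n(t)/r_n\to0$ completely for every sequence in $\mathcal W_0$, then* (2.5) *and* (2.4) *hold.*

**REMARK 2.2.** The quantity $\Theta_n(\epsilon)$ describes a deviation caused by a cluster of up to $\ell$ errors, each larger than $\epsilon a_n/\ell$, inside one window. The first entry of the minimum is the restriction imposed by the marginal law. The second is the restriction imposed by the orthant inequalities.

**REMARK 2.3.** As in [14], $g(n)$ refers to the first $n$ errors. If it is required to serve for every set of $n$ errors, the class becomes smaller. The sufficiency statements then remain valid, but we do not claim the converses for that class.

### 2.2. Explicit cases

Call (2.5) together with (2.3) the *strong criterion*, and (2.5) together with (2.4) the *complete criterion*. For $r_n\equiv1$, condition (2.5) is equivalent to $H_n/N_n\to0$, and hence to (2.2).

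**COROLLARY 2.1.** *Let $N_n=n^\mu$, $\log g(n)\asymp n^\varrho$ and $r_n=n^{-\kappa}$, where $0<\varrho<\mu<1$ and $0\le\kappa<(\mu-\varrho)/2$. Each criterion is equivalent to*
$$E\,\frac{|X|^p}{\log^{p-1}|X|}<\infty,$$
*with $p=\dfrac{1-\varrho}{\mu-\varrho-\kappa}$ for the strong criterion and $p=\dfrac{1+\mu-\varrho}{\mu-\varrho-\kappa}$ for the complete criterion.*

**COROLLARY 2.2.** *Let $N_n=n^\mu$ with $0<\mu<1$, and $g(n)=O(n^\tau)$ for some $\tau\ge0$.*

(i) *For $r_n\equiv1$, the strong and complete criteria are equivalent to $E|X|^{1/\mu}<\infty$ and $E|X|^{1+1/\mu}<\infty$, respectively.*

(ii) *For $r_n=n^{-\mu/2}\log^\beta n$, they are equivalent to $\beta>1/2$ together with $E(|X|/\log^\beta|X|)^p<\infty$, where $p=2/\mu$ and $p=2+2/\mu$, respectively.*

At a slowly growing resolution, even polynomial coefficients change the moment condition.

**COROLLARY 2.3.** *Let $N_n=n/\log^\alpha n$ with $\alpha>0$, $g(n)=n^\tau$ and $r_n\equiv1$. The strong criterion is equivalent to $E[|X|\log^\alpha|X|]<\infty$ if $\tau=0$, and to $E[|X|\log^\alpha|X|\log\log|X|]<\infty$ if $\tau>0$.*

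**REMARK 2.4.** If $\sup_iE|\varepsilon_i|^p<\infty$ with $p>1$, one may take a symmetric $X$ with $P(|X|>x)=1\wedge Cx^{-p}$. This $X$ has all moments of order below $p$. Since the inequalities on exponents in [15] are strict, our results contain the statements about $S_n$ in Theorems 2.1–2.5 of [15]. Besides the converses, they improve on them as follows.

- Weak consistency needs only uniform integrability, in place of a moment of order above $1/\mu$.
- Strong consistency is uniform in $t$. For $\varrho>0$ it holds under a condition weaker than the critical moment of order $(1-\varrho)/(\mu-\varrho)$.
- The exponent for complete consistency drops from $(2-\varrho)/(\mu-\varrho)$ to $(1+\mu-\varrho)/(\mu-\varrho)$.
- The rate $o(n^{-\mu/2}\log n)$ becomes $o(n^{-\mu/2}\log^\beta n)$ for every $\beta>1/2$. The exponent for its complete version drops from $4/\mu$ to $2+2/\mu$.
- Rates are obtained for superpolynomial $g$.

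**REMARK 2.5.** The exponents in Corollary 2.2 are familiar from the independent case. See Pruitt [13] for weighted sums, Chow [3] and Lai [9] for delayed sums, and Gut et al. [7] for windows such as $n/\log n$. Related complete convergence results for WOD variables appear in [2, 11]. The conditions in Corollary 2.1, and in Corollary 2.3 with $\tau>0$, are caused by the dependence.

## 3. SOME LEMMAS

The first lemma is a standard property of WOD sequences [14]. It follows by integrating the orthant inequalities.

**LEMMA 3.1.** *Let $\{\varepsilon_i\}$ be WOD with coefficients $g$. If $\chi_1,\dots,\chi_n$ are bounded continuous functions, all nondecreasing or all nonincreasing, then*
$$E\exp\Big(\sum_{i=1}^n\chi_i(\varepsilon_i)\Big)\le g(n)\prod_{i=1}^nEe^{\chi_i(\varepsilon_i)}.$$

From now on (A1) and (A2) hold, $k$ is large, and $D_k=\{n:2^{k-1}<n\le2^k\}$. **The symbols $N,r,a,g,H,V,q,\Theta$ without an index denote their values at $n=2^k$.** Put $K=2^k/N$. Then $K\to\infty$, and $N_n\asymp N$, $r_n\asymp r$ for $n\in D_k$.

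Call $v\in[0,1]^{2^k}$ *admissible* if $\sum_iv_i\le N$, and write $\langle v,x\rangle=\sum_iv_ix_i$.

**LEMMA 3.2.** *The bound* (2.1) *holds. Moreover:*

(i) *There is a set $\mathcal V_k$ of at most $C4^k$ admissible vectors with the following property. For $n\in D_k$ and $t\in[0,1]$, $S_n(t)$ is a linear combination of at most $C$ of the variables $\langle v,\varepsilon\rangle/N$, $v\in\mathcal V_k$, with nonrandom coefficients bounded by $C$.*

(ii) *Under* (A3) *there are a constant $d\ge1$ and sets $\mathcal V_k'$ of at most $K^d$ admissible vectors such that $\max_{\mathcal V_k}\langle v,x\rangle\le C\max_{\mathcal V_k'}\langle v,x\rangle$ for all nonnegative vectors $x$.*

*Proof.* Let $\varphi$ vanish outside $[-R,R]$. By (A1), $\int\varphi=1$. Hence $E_m(t,\cdot)$ has integral $1$ over $\mathbb R$, is bounded by $C2^m$, and vanishes for $|s-t|>2R2^{-m}$. Since $1/n=O(2^{-m})$, this gives (2.1).

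Put $c_{nji}=2^m\int_{A_{ni}}\varphi(2^ms-j)\,ds$ for $i\le n$, and $c_{nji}=0$ for $i>n$. Then
$$S_n(t)=\sum_j\varphi(2^mt-j)\sum_ic_{nji}\varepsilon_i,\qquad |c_{nji}|\le C2^m/n\le C/N,\qquad\sum_i|c_{nji}|\le C.$$
At most $2R+1$ indices $j$ contribute for each $t$, and $O(2^m)$ contribute over $[0,1]$. For (i), take the positive and negative parts of the vectors $(cNc_{nji})_i$, with $c$ small.

If $N_n=O(n^{1-\delta_0})$, take $\mathcal V'_k=\mathcal V_k$ and $d=3/\delta_0$. Otherwise, cut $\{1,\dots,2^k\}$ into intervals of length $\lfloor N\rfloor$, the last possibly shorter. Let $\mathcal V_k'$ consist of their indicators, so that $d=2$ works. Each $v\in\mathcal V_k$ has entries at most $CN2^m/n$ and is supported on at most $Cn/2^m$ consecutive indices. These meet at most $Cn/(2^mN)$ of the intervals, which proves (ii). ∎

We record some elementary relations. Put $\bar X=|X|\wedge a$ and
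$$\bar V(h)=r^{-1}E[\bar X\min(1,h\bar X/a)],\qquad\rho_k=r^{-1}E(|X|-a)^+.$$
Directly from the definitions,
$$V=\bar V(H)+\rho_k,\qquad q(\epsilon/\ell)\le\bar V(H)/\epsilon\quad(1\le\ell\le H,\ 0<\epsilon<1).\tag{3.1}$$
Since $\bar V(H)\ge NE(\bar X/a)^2$, the relation $\bar V(H)\to0$ forces $a\to\infty$. In that case the intervals $[a_{2^j},a_{2^{j+1}})$, $j\ge k$, cover $[a,\infty)$. As $a_n$ is doubling and $r_n$ is eventually nonincreasing, we then have
$$\rho_k\le Cr^{-1}\sum_{j\ge k}a_{2^j}P(|X|>a_{2^j})\le C\sum_{j\ge k}q_{2^j}(1).\tag{3.2}$$

The next lemma is the main upper estimate. It uses truncation and exponential moments in the manner of Fuk and Nagaev [6], with a second truncation level selected by $\Theta$.

**LEMMA 3.3.** *Let $\{\varepsilon_i\}\in\mathcal W$, $0<\epsilon<1$ and $V\le\epsilon^3$. Put $\theta=\max\{\Theta(\epsilon),4^{-k}\}$ and $y=\epsilon a/H$. There is $b\in[y,\epsilon a]$ with $q(b/a)\le\theta$ such that*
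$$\bar\varepsilon_i=\max(-y,\varepsilon_i\wedge y),\qquad U_i=\big((|\varepsilon_i|\wedge b)-y\big)^+$$
*satisfy, for every admissible $v$ and every $d\ge1$,*
$$P(|\langle v,\bar\varepsilon\rangle|>5\epsilon a)\le2\cdot8^{-k},\tag{3.3}$$
$$P(\langle v,U\rangle>8(d+1)\epsilon a)\le2\theta^d.\tag{3.4}$$

*Proof.* Both $|E\bar\varepsilon_i|$ and $E\bar\varepsilon_i^2/y$ are at most $E[|X|\min(1,|X|/y)]\le rV/\epsilon$. Therefore
$$|\langle v,E\bar\varepsilon\rangle|\le\epsilon a,\qquad\sum_iE(v_i\bar\varepsilon_i/y)^2\le HV/\epsilon^2\le H.$$
For $|Z|\le1$ we have $Ee^{Z-EZ}\le e^{EZ^2}$. Lemma 3.1 and Markov's inequality give
$$P(|\langle v,\bar\varepsilon-E\bar\varepsilon\rangle|>4\epsilon a)\le2ge^{H-4H}\le2\cdot8^{-k},$$
which proves (3.3).

Since $q(\epsilon)\le\Theta(\epsilon)$, there is a largest integer $L\in[1,H]$ with $q(\epsilon/L)\le\theta$. By (3.1), $\theta<1$. Put
$$b=\epsilon a/L,\qquad\Lambda=\ln(g/\theta)>0,\qquad\lambda=\Lambda/(4\epsilon a).$$
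For $L<\ell\le H$ we have $q(\epsilon/\ell)>\theta$, so the definition of $\Theta$ forces $gq(\epsilon/\ell)^\ell\le\theta$.

Let $y\le x<b$ and $\ell=\lceil\epsilon a/x\rceil$. Then $L<\ell\le H$ and $\ell\le2\epsilon a/x$. Hence
$$G(x):=r^{-1}\int_x^aP(|X|>z)\,dz\le q(x/a)\le q(\epsilon/\ell)\le e^{-\Lambda/\ell}\le e^{-2\lambda x}.$$
Also $G(y)\le q(\epsilon/H)\le\epsilon^2$. For $U_i'=((\varepsilon_i\wedge b)-y)^+$ it follows that
$$Ee^{\lambda U_i'}-1\le\lambda\int_y^be^{\lambda x}P(|X|>x)\,dx\le\lambda r\int_{[y,b]\cap\{G>0\}}\frac{-G'(x)}{\sqrt{G(x)}}\,dx\le2\lambda r\epsilon.$$
By convexity, $Ee^{\lambda v_iU'_i}\le\exp(2\lambda r\epsilon v_i)$. Lemma 3.1 now gives $Ee^{\lambda\langle v,U'\rangle}\le ge^{\Lambda/2}$, and so
$$P(\langle v,U'\rangle>4(d+1)\epsilon a)\le ge^{-d\Lambda}\le\theta^d.$$
The same argument applies to $U_i-U_i'=(((-\varepsilon_i)\wedge b)-y)^+$. This proves (3.4). ∎

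The remaining lemmas serve the converses. In them (A4) holds and $t\in(0,1)$ is fixed.

**LEMMA 3.4.** *For each large $k$ there are at least $cK$ disjoint integer intervals $J\subset(2^{k-1}t,2^kt)$, called cells of generation $k$, with the following properties. Each cell has a subinterval $W_J$ and an associated set $\mathcal N_J\subset D_k$, with $|W_J|\asymp N$ and $|\mathcal N_J|\ge cN$. The sets $\mathcal N_J$ are disjoint. For $n\in\mathcal N_J$,*
$$w_{ni}(t)=0\quad(i\notin J),\qquad w_{ni}(t)\ge c_0/N\quad(i\in W_J),$$
*where $c_0>0$ is a constant.*

*Proof.* Each $E_0(x,\cdot)$ has integral $1$ and support in $[x-2R,x+2R]$. For continuous $\varphi$ these functions are uniformly equicontinuous, so each is at least $c$ on an interval of length $c$. In the Haar case this is obvious. Rescaling gives constants $c_0,C_0$ such that, for $n\in D_k$, $w_{ni}(t)=0$ unless $|i-nt|\le C_0N$, and $w_{ni}(t)\ge c_0/N$ on at least $c_0N$ consecutive indices.

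Put $\Delta=\lceil(2C_0+3)N/t\rceil$ and $n_j=2^{k-1}+j\Delta$ for $1\le j\le2^{k-1}/\Delta-1$. The cells $J=\{i:|i-n_jt|\le(C_0+1)N\}$ are disjoint and lie in the stated range. For $n_j\le n\le n_j+N$, the weights vanish outside $J$.

Cut $J$ into a bounded number of pieces of length $\lfloor c_0N/2\rfloor$ and a remainder. For each such $n$, the weights are at least $c_0/N$ on a whole piece. By the pigeonhole principle, one piece $W_J$ serves for at least $cN$ values of $n$. These values form $\mathcal N_J$. ∎

If $g(n)\to\infty$, the doubling of $\log g(n)$ gives $\gamma\in(0,1]$ such that
$$g(\min J)\ge g^\gamma\quad\text{for all cells of generation }k,\ k\text{ large}.\tag{3.5}$$
For bounded $g$ we put $\gamma=1$ and do not use (3.5).

Write $F^J$ for the product law on $\mathbb R^J$. We shall use the following consequence of the Paley–Zygmund inequality. If $B_j\in[0,z]$ are independent and $\sum_jEB_j\ge\beta z$, then
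$$P\Big(\sum_jB_j>\beta z/2\Big)\ge\frac{\beta}{4(1+\beta)}.\tag{3.6}$$

The first construction aligns the fluctuations of $h$ groups of errors.

**LEMMA 3.5.** *For every $\beta>0$ there is $\eta>0$ with the following property. Let $J$ be a cell of generation $k$, $n\in\mathcal N_J$, and $h$ an integer with $1\le h\le|W_J|$ and $\bar V(h)\ge\beta$. Then there is a law $Q\le2^hF^J$ with all marginals $F$ such that $Q(|S_n(t)|>\eta r)\ge\eta$.*

*Proof.* Choose disjoint sets $\Gamma_1,\dots,\Gamma_h\subset W_J$ of size $u=\lfloor|W_J|/h\rfloor\asymp N/h$. Let $\xi,\xi'$ be independent with law $F^J$, and put $Z_j=\sum_{i\in\Gamma_j}w_{ni}(t)(\xi_i-\xi_i')$.

On $\Gamma_j$ set $(\xi^{(1)},\xi^{(2)})=(\xi,\xi')$ if $Z_j\ge0$, and $(\xi^{(1)},\xi^{(2)})=(\xi',\xi)$ otherwise. Elsewhere set both vectors equal to $\xi$. Let $Q$ be the average of their laws. Its marginals are $F$, because the two values in each coordinate are only interchanged. Each of the two vectors always equals one of $2^h$ fixed random vectors with law $F^J$, so $Q\le2^hF^J$.

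The values of $S_n(t)$ at the two vectors differ by $\sum_j|Z_j|$. By (3.6), it therefore suffices to show
$$E(|Z_j|\wedge c_0r)\ge c(\beta)\,r/h.\tag{3.7}$$

Label $\Gamma_j$ as $\{1,\dots,u\}$. Put $T_i=h(|\xi_i-\xi_i'|\wedge a)/a\le h$ and $\psi(x)=x^2\wedge x$. There is $c_1\in(0,1)$ such that
$$P(|\xi_i-\xi_i'|>c_1x)\ge c_1P(|X|>x)\quad(x\ge0).$$
For large $x$ this follows by requiring $|\xi'_i|\le x/2$, and for bounded $x$ from nondegeneracy. Since $\psi(c_1x)\ge c_1^2\psi(x)$, the number $z=E\psi(T_1)$ satisfies
$$uz\ge c_1^3u\,E\psi(h\bar X/a)=c_1^3\,\frac{uh}N\,\bar V(h)\ge c\beta.$$

Let $u'$ be the largest integer in $[1,u]$ with $(u'-1)z\le1/2$, and put $T=(\sum_{i\le u'}T_i^2)^{1/2}$. Let $I_i$ be the indicator of $\sum_{l\le u',\,l\ne i}\psi(T_l)\le1$. It is independent of $T_i$, and $EI_i\ge1/2$. If $I_i=1$, then $T\le T_i+1\le2h$. Consequently
$$T\wedge2h\ge\sum_{i\le u'}\frac{I_iT_i^2}{T_i+1}\ge\frac12\sum_{i\le u'}I_i\psi(T_i),$$
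and so $E(T\wedge2h)\ge u'z/4\ge\frac14\min(uz,\frac12)$.

Given the absolute differences $|\xi_i-\xi_i'|$, the variable $Z_j$ is a Rademacher sum with variance at least $(c_0rT/h)^2$. Its fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality, $|Z_j|\ge c_0rT/(2h)$ with conditional probability at least $3/16$. This proves (3.7). ∎

The second construction produces clusters of large errors. Mixtures that preserve the marginals are a known device under unrestricted dependence; see, e.g., Louart and Tan [12]. Here the joint density must be controlled as well.

**LEMMA 3.6.** *Suppose that $H=o(N)$ and $\bar V(H)\to0$, and fix $\epsilon,\delta\in(0,1)$. There is $\eta>0$ such that the following holds for large $k$. Let $J$ be a cell of generation $k$, $1\le\ell\le H$, and $q_*=q(\epsilon/\ell)>0$. Then there are an integer $1\le h\le\lceil\delta\ell\rceil$, a number $\pi\le1/4$ with $\pi\asymp q_*$ uniformly in $k,J,\ell$, and laws $Q^0,Q^1$ on $\mathbb R^J$ such that:*

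(a) *$\pi Q^1+(1-\pi)Q^0$ has all marginals $F$;*

(b) *$Q^1\le(2/\pi)^hF^J$ and $Q^0\le(2/\pi)^{\pi h}F^J$;*

(c) *$(Q^0+Q^1)(|S_n(t)|>\eta r)\ge\eta$ for every $n\in\mathcal N_J$.*

*Proof.* Put $b=\epsilon a/\ell$. Changing all signs if necessary, assume $E[(X\wedge a)I(X>b)]\ge rq_*/2$. Define
$$p_0=P(X>b),\qquad M=E(X\wedge a\mid X>b)\in[b,a],\qquad h=\lceil\delta\epsilon a/M\rceil.$$
Then $h\le\lceil\delta\ell\rceil\le H$ and $\delta\epsilon a\le hM\le2a$.

Choose $h$ disjoint groups in $W_J$ of size $u=\lfloor|W_J|/h\rfloor$, and put $\pi=up_0$. We have $\pi\asymp Np_0M/a\asymp q_*$, which tends to zero uniformly by (3.1).

Let $Q^1$ be $F^J$ conditioned on each group having exactly one coordinate above $b$. Let $Q^0$ be $F^J$ conditioned on each group having none. Under the mixture in (a), a coordinate in a group exceeds $b$ with probability $\pi/u=p_0$, and it has the correct conditional law on either side of $b$. This gives (a).

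Since $(1-p_0)^u\ge1-\pi$ and $2/\pi>e^2$, the two conditioning events have probabilities at least $(\pi/2)^h$ and $(1-\pi)^h\ge e^{-2\pi h}\ge(\pi/2)^{\pi h}$. This gives (b).

Take $\xi$ with law $Q^0$. In the $j$th group choose a uniform position $i_j$, and replace $\xi_{i_j}$ by a draw $\zeta_j$ from the law of $X$ given $X>b$. Make all these choices independently. The resulting vector has law $Q^1$. Since $\xi_{i_j}\le b<\zeta_j$, the replacement increases $S_n(t)$ by at least
$$\frac{c_0}N\sum_{j=1}^h(\zeta_j\wedge a)I(\xi_{i_j}\le0).$$
The summands are independent, lie in $[0,a]$, and have total mean at least $\delta\epsilon P(X\le0)a>0$. By (3.6), the increase exceeds $2\eta r$ with probability at least $\eta$, for a suitable $\eta>0$. This gives (c). ∎

Finally, we join finite constructions into one sequence. A *batch* is a finite set $B\subset\mathbb N$ with a law on $\mathbb R^B$ that has all marginals $F$ and satisfies the following bound: for each $n$, the law of the coordinates in $B\cap[1,n]$ is at most $g(n)^{1/2}$ times the product law.

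**LEMMA 3.7.** *Suppose that $g(n)\to\infty$ and that batches $B_1,B_2,\dots$ with $\min B_j\to\infty$ are given. Then some sequence in $\mathcal W_0$ contains infinitely many of them as independent subvectors.*

*Proof.* Pass to a subsequence with $\min B_j>\max B_{j-1}$ and $g(\min B_j)\ge\prod_{i<j}g(\max B_i)$. Take the batches independent, and fill the other coordinates with independent copies of $X$. For $\min B_j\le n<\min B_{j+1}$, the density of the first $n$ coordinates with respect to $F^{\otimes n}$ is at most $g(n)^{1/2}\prod_{i<j}g(\max B_i)^{1/2}\le g(n)$. ∎

## 4. PROOFS OF THE RESULTS

### 4.1. Proof of Theorem 2.1

(i) Let $\varepsilon_i^M=\max(-M,\varepsilon_i\wedge M)$. By Lemma 3.1, Hoeffding's lemma and (2.2),
$$P(|\langle v,\varepsilon^M-E\varepsilon^M\rangle|>\epsilon N)\le2g\exp\{-\epsilon^2N/(2M^2)\}\to0$$
uniformly in admissible $v$. The variable inside the absolute value is bounded by $2MN$. Hence
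$$\limsup_k\sup_vE|\langle v,\varepsilon\rangle|/N\le2\sup_iE(|\varepsilon_i|-M)^+.$$
Let $M\to\infty$ and apply Lemma 3.2(i).

(ii) Take $r_n\equiv1$. If (2.2) fails, then $\ln g\ge cN$ for infinitely many $k$. For each such $k$ choose a cell $J$ and put $h=\lfloor\delta N\rfloor$. By (3.5), a small fixed $\delta>0$ gives $h\le|W_J|$ and $2^h\le g(\min J)^{1/2}$. Moreover,
$$\bar V(h)\to E[|X|\min(1,\delta|X|)]>0.$$
The laws from Lemma 3.5 are therefore batches. Lemma 3.7 yields a sequence in $\mathcal W_0$ with $P(|S_n(t)|>\eta)\ge\eta$ for infinitely many $n$. ∎

### 4.2. Proof of Theorem 2.2

For later use, we prove two claims for a general rate $r_n$.

**Claim 1.** *Under* (A3), (2.5) *and* (2.3), *$\sup_t|S_n(t)|/r_n\to0$ a.s. for every sequence in $\mathcal W$.*

Fix $\epsilon\in(0,1)$ and use Lemma 3.3, with $d$ from Lemma 3.2(ii). We have
$$|\varepsilon_i-\bar\varepsilon_i|=U_i+(|\varepsilon_i|-b)^+.\tag{4.1}$$
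If $\sum_{i\le2^k}(|\varepsilon_i|-b)^+$ exceeds $\epsilon a$, it still does so after each term is capped at $a$. Each capped term has mean at most $rq(b/a)\le r\theta$. By Markov's inequality, this event has probability at most $K\theta/\epsilon$.

Apply (3.3) to all $v\in\mathcal V_k$ and (3.4) to all $v\in\mathcal V_k'$. Lemma 3.2 and (4.1) give
$$P\Big(\max_{n\in D_k}\sup_t|S_n(t)|>C\epsilon r\Big)\le C2^{-k}+2(K\theta)^d+K\theta/\epsilon,$$
with $C$ independent of $\epsilon$. By (2.3) the right side is summable in $k$. The Borel–Cantelli lemma proves the claim.

**Claim 2.** *Let* (A4) *hold, $t\in(0,1)$, $H=o(N)$ and $\bar V(H)\to0$. If* (2.3) *fails, then $\limsup_n|S_n(t)|/r_n>0$ a.s. for some sequence in $\mathcal W_0$.*

Fix $\epsilon$ for which the series diverges, and ignore those $k$ with $\Theta(\epsilon)=0$. Let $\ell$ attain the maximum defining $\Theta(\epsilon)$, and put $q_*=q(\epsilon/\ell)$. By (3.1), $q_*\to0$.

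Apply Lemma 3.6 to every cell, with $\delta=\gamma/32$. For large $k$ we have $2/\pi\le q_*^{-2}$. If $h\ge2$, then $h\le2\delta\ell$, and so
$$(2/\pi)^h\le q_*^{-\gamma\ell/8}.\tag{4.2}$$

Say that a cell is of the *first kind* if $h=1$ or $g\le q_*^{-\ell/2}$, and of the *second kind* otherwise. Let $\Theta_J$ be the value of $\Theta(\epsilon)$ in the generation of $J$. By Lemma 3.4, $\sum_J\Theta_J=\infty$, so the sum diverges over the cells of one kind. For $n\in D_k$ write $\mathcal E_n=\{|S_n(t)|>\eta r\}$, and choose one $n_J\in\mathcal N_J$ for each cell.

*Case 1: divergence over cells of the first kind.* If $h=1$, then $(\pi/2)^h\ge cq_*\ge c\Theta_J$. Otherwise (4.2) gives
$$(\pi/2)^h\ge q_*^{\ell/2}\ge gq_*^\ell\ge\Theta_J.$$
By Lemma 3.6(b) and (c),
$$F^J(\mathcal E_n)\ge\tfrac12(\pi/2)^h\eta\ge c\Theta_J\qquad(n\in\mathcal N_J).\tag{4.3}$$
Take independent errors with law $F$. The events $\mathcal E_{n_J}$ depend on disjoint cells, and their probabilities have a divergent sum. Hence infinitely many of them occur a.s.

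*Case 2: divergence over cells of the second kind.* For these cells $g>q_*^{-1/2}$, so $g(n)\to\infty$. By (4.2) and (3.5),
$$(2/\pi_J)^{h_J}\le g^{\gamma/4}\le g(\min J)^{1/4}.\tag{4.4}$$
Also $\pi_J\ge c\Theta_J$, so $\sum_J\pi_J=\infty$. List these cells in increasing order and split the list into finite families, closing a family as soon as its sum of $\pi_J$ reaches $1/2$. Each family then has $1/2\le\sum\pi_J\le1$.

Within a family select at most one cell, selecting $J$ with probability $\pi_J$. Given the selection, let the cells be independent, with law $Q_J^1$ on the selected cell and $Q_J^0$ on each other cell. All marginals are $F$ by Lemma 3.6(a).

By Lemma 3.6(b) and (4.4), the conditional joint density of the cells with $\min J\le n$ is at most
$$g(n)^{1/4}\prod_Jg(n)^{\pi_J/4}\le g(n)^{1/2}.$$
Thus each family defines a batch.

If $Q_J^0(\mathcal E_{n_J})\ge\eta/2$ for some cell of the family, then $P(\mathcal E_{n_J})\ge\eta/4$. Otherwise Lemma 3.6(c) gives $Q_J^1(\mathcal E_{n_J})\ge\eta/2$ for all its cells. Since the selections are mutually exclusive, in that case
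$$P\Big(\bigcup_J\mathcal E_{n_J}\Big)\ge\sum_J\pi_J\,\eta/2\ge\eta/4.$$
So in either case the union over the family has probability at least $\eta/4$. Lemma 3.7 and the second Borel–Cantelli lemma complete the proof of Claim 2.

Now take $r_n\equiv1$. Condition (2.2) gives $H_n=o(N_n)$, and hence (2.5) by dominated convergence. So Claim 1 proves (i). Under the hypothesis of (ii), Theorem 2.1(ii) gives (2.2), and Claim 2 then gives (2.3). ∎

### 4.3. Proof of Theorem 2.3

We keep the notation of Section 4.2 and again allow a general rate.

**Claim 3.** *Under* (2.5) *and* (2.4), *$S_n(t)/r_n\to0$ completely for every sequence in $\mathcal W$ and every $t\in[0,1]$.*

For admissible $v$,
$$E\sum_iv_i(|\varepsilon_i|-b)^+\le NE(|X|-b)^+\le a(\theta+\rho_k).$$
Combine Markov's inequality with (4.1), Lemma 3.2(i), and Lemma 3.3 with $d=1$. This gives
$$P(|S_n(t)|>C\epsilon r)\le C(\theta+\rho_k)/\epsilon\qquad(n\in D_k).$$
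By (2.4), $\sum_k2^k\theta<\infty$. Since $q(1)\le\Theta(\epsilon)$, (3.2) gives
$$\sum_{k\ge k_0}2^k\rho_k\le C\sum_j2^j\Theta_{2^j}(\epsilon)<\infty$$
for large $k_0$. The claim follows.

**Claim 4.** *Let* (A4) *hold, $t\in(0,1)$, $H=o(N)$ and $\bar V(H)\to0$. If* (2.4) *fails, then $S_n(t)/r_n$ does not converge completely to zero for some sequence in $\mathcal W_0$.*

This time $\sum_J|\mathcal N_J|\Theta_J=\infty$. If the sum diverges over cells of the first kind, (4.3) gives $\sum_nP(\mathcal E_n)=\infty$ for independent errors.

Otherwise, form families of cells of the second kind, closing a family as soon as $\sum|\mathcal N_J|\pi_J\ge1/2$. Again $\sum\pi_J\le1$, so the construction in Case 2 gives batches. The law of a cell is at least $\pi_J(Q_J^0+Q_J^1)$. Each batch therefore satisfies
$$\sum_J\sum_{n\in\mathcal N_J}P(\mathcal E_n)\ge\eta\sum_J|\mathcal N_J|\pi_J\ge\eta/2.$$
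The sets $\mathcal N_J$ are disjoint, so Lemma 3.7 proves the claim.

The theorem follows from Claims 3 and 4 in the same way as Theorem 2.2 followed from Claims 1 and 2. ∎

### 4.4. Proof of Theorem 2.4

Part (i) consists of Claims 1 and 3. Assume the hypothesis of (ii) or (iii). Since $r_n$ is bounded, Theorem 2.1(ii) gives $H=o(N)$. We first show that $\bar V(H)\to0$.

Suppose that $\bar V(H)\ge\beta>0$ for infinitely many $k$. Put $h=\lceil\delta H\rceil$, where $0<\delta\le\gamma/8$, and also $\delta<\delta_0/2$ in case (ii). For these $k$, once they are large,
$$h\le|W_J|,\qquad\bar V(h)\ge\delta\beta,\qquad2^h\le6(2^kg)^\delta.$$

If $g\ge2^k$ for infinitely many of them, then along that subsequence eventually $2^h\le g^{\gamma/2}\le g(\min J)^{1/2}$. Lemmas 3.5 and 3.7 give a sequence in $\mathcal W_0$ for which $S_n(t)/r_n$ does not tend to zero in probability. This is a contradiction.

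Otherwise $2^h\le6\cdot4^{\delta k}$ for infinitely many of them. For independent errors, Lemma 3.5 then gives
$$P(|S_n(t)|>\eta r)\ge\eta\,4^{-\delta k}/6$$
for every cell $J$ of generation $k$ and every $n\in\mathcal N_J$. There are at least $c2^k$ such $n$, which contradicts complete convergence in (iii). In (ii) there are at least $c2^{\delta_0k}$ disjoint cells, and the second Borel–Cantelli lemma contradicts almost sure convergence.

Hence $\bar V(H)\to0$, and Claim 2 or Claim 4 gives the required series condition. Either series condition implies $\sum_jq_{2^j}(1)<\infty$. By (3.1) and (3.2), $V_{2^k}\to0$. Finally, $V_n\le CV_{2^k}$ for $n\in D_k$, so (2.5) holds. ∎

### 4.5. Proofs of the corollaries

Put $\ell_n=\max\{1,\lfloor\ln g(n)/(2\ln n)\rfloor\}$ for $n\ge2$. If $\ell_n=1$ or $q_n(\epsilon/\ell_n)\ge n^{-2}$, then the minimum with index $\ell_n$ in $\Theta_n(\epsilon)$ equals its first entry. Thus
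$$q_n(\epsilon/\ell_n)\le\Theta_n(\epsilon)+n^{-2}.\tag{4.5}$$

Conversely, suppose that $q_n(\epsilon/H_n)\le n^{-\nu}$ for some $\nu>0$ and all large $n$. Since $g(n)\le n^{4\ell_n}$, the terms with $\ell>6\ell_n/\nu$ are at most $n^{-2}$. Therefore
$$\Theta_n(\epsilon)\le q_n\big(\epsilon\nu/(6\ell_n)\big)+n^{-2}.\tag{4.6}$$

Finally, if $E|X|^{p'}<\infty$ with $p'\ge1$, then
$$q_n(\epsilon/H_n)=O\big(r_n^{-1}(H_n/a_n)^{p'-1}\big).\tag{4.7}$$
For $p'\le2$ the same bound holds for $V_n$.

*Proof of Corollary 2.1.* Put $\sigma=\mu-\varrho-\kappa$, so that $a_n/\ell_n\asymp n^\sigma\log n$. Let $s=1-\mu+\kappa$ for (2.3) and $s=1+\kappa$ for (2.4). In both cases $p=1+s/\sigma$. With $q_n(\epsilon/\ell_n)$ in place of $\Theta_n(\epsilon)$, the series equals $E\Phi(|X|)$, where
$$\Phi(x)=\sum_k2^{ks}(x\wedge a_{2^k})\,I(x>\epsilon a_{2^k}/\ell_{2^k}).$$
For large $x$, the last contributing index satisfies $2^{k\sigma}\asymp x/\log x$ and $a_{2^k}\ge x$. Hence $\Phi(x)\asymp x^p/\log^{p-1}x$, and (4.5) shows that the moment condition is necessary.

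Now suppose that it holds. Since $s>\kappa$ and $\sigma>\kappa$, we can choose $1<p'<\min(p,2)$ with $\sigma(p'-1)>\kappa$. Then (4.7) gives both (2.5) and the hypothesis of (4.6). The criterion follows. ∎

*Proof of Corollary 2.2.* Here $\ell_n$ is bounded and $H_n\asymp\log n$. For fixed $x\in(0,1)$ we have $q_n(x)\asymp N_nP(|X|>xa_n)$. With $q_n(\epsilon/\ell_n)$ in place of $\Theta_n(\epsilon)$, the two tests become
$$\sum_k2^kP(|X|>\epsilon a_{2^k})<\infty,\qquad\sum_k2^{k(1+\mu)}P(|X|>\epsilon a_{2^k})<\infty$$
for all $\epsilon>0$. These are the stated moment conditions, which are therefore necessary by (4.5).

They imply a finite moment of some order $p'>1$ in (i) and $p'>2$ in (ii). So (4.7) and (4.6) give the series tests. In (i), (2.5) is automatic. In (ii), $0<EX^2<\infty$ gives $V_n\asymp\log^{1-2\beta}n$, so (2.5) holds exactly when $\beta>1/2$. ∎

*Proof of Corollary 2.3.* Here (2.5) holds, $K\asymp k^\alpha$ and $H\asymp k$.

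Let $\tau>0$. Since $g\ge k^{(\alpha+2)\lceil\sqrt k\rceil}$ for large $k$, the argument for (4.5) gives
$$q(\epsilon/\lceil\sqrt k\rceil)-k^{-\alpha-2}\le\Theta(\epsilon)\le q(\epsilon/H).$$
For $l_k=\lceil\sqrt k\rceil$ or $l_k=H_{2^k}$, consider
$$\sum_kk^\alpha(x\wedge N_{2^k})\,I(N_{2^k}<xl_k/\epsilon).\tag{4.8}$$
As $x\to\infty$, the terms with $N_{2^k}\le x$ have a sum of order $x\log^\alpha x$. The number of other nonzero terms is of order $\log\log x$, and each is of order $x\log^\alpha x$. Taking expectations with $x=|X|$ proves the assertion for $\tau>0$.

Let $\tau=0$. By (3.1), $q(\epsilon/H)\le1/2$ for large $k$, and so
$$q(\epsilon)\le\Theta(\epsilon)\le\sum_{\ell\ge1}2^{1-\ell}q(\epsilon/\ell).$$
With $l_k\equiv1$, the sum (4.8) has exact order $x\log^\alpha x$. With $l_k\equiv\ell$, it is at most $C(x\ell/\epsilon)\log^\alpha(x\ell/\epsilon)$. Summing this bound against $2^{1-\ell}$ and taking expectations proves the assertion for $\tau=0$. ∎
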